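# Sharp Rates for Quantized Adam with Error Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case convergence rate of the distributed Quantized Adam method of Chen, Shen, Huang and Liu on smooth nonconvex problems. Their analysis assumes bounded stochastic gradients, shows no gain from additional workers, and leaves a residual error linear in the weight quantization level $\delta_x$. We assume only bounded variance. With $N$ workers, $T$ iterations and Adam constant $\epsilon$, we prove that the optimally tuned method has worst-case expected squared gradient norm of order

$$
\frac{1}{\sqrt{T\,\min\{N,\;1+(T\epsilon)^{1/3}\}}}+\min\Big\{\delta_x,\ \frac{\delta_x^2}{\sqrt\epsilon}\Big\}.
$$

For fixed problem constants and momentum, the upper and lower bounds match up to logarithmic factors in $1/\epsilon$. In particular, for fixed $\epsilon$ the unmodified method has linear speedup and a residual error quadratic in $\delta_x$. The upper bound also covers two-way compression and decaying learning rates.

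## 1 Introduction

Large neural networks are trained on many machines, and the traffic between these machines is a major part of the cost. Chen, Shen, Huang and Liu [1] proposed Quantized Adam to reduce this traffic in the parameter-server model. Every worker computes its own Adam update [3], quantizes it, and stores the quantization error for the next round. The server averages the messages and broadcasts quantized weights.

The main theorem of [1] assumes almost surely bounded stochastic gradients. It bounds the expected squared gradient norm by $O(\log T/\sqrt T)+O(\delta_x)$, and the logarithm disappears when $T$ is known in advance. Each component of the method raises a question that this bound leaves open.

**Quantization.** Gradients are evaluated at rounded weights, so a residual error is expected. For SGD it is quadratic in $\delta_x$ [12]. Is the linear dependence in [1] a real feature of Adam?

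**Adaptive learning rate.** Each worker normalizes its gradient by a quantity that depends on the same gradient. The resulting bias does not average out over workers. Can $N$ workers still give the rate $1/\sqrt{NT}$, and how small may $\epsilon$ be?

**Error feedback.** In [1] the compression level multiplies the leading term. Does error feedback confine it to a lower-order term, as it does for SGD [10]?

We answer these questions as follows.

- We prove an upper bound under smoothness and bounded variance alone (Theorem 3.2). It holds for every learning rate, every momentum parameter and every $\epsilon>0$, and it is explicit up to an absolute constant.
- For fixed $\epsilon$, the bound gives the rate $O(1/\sqrt{NT}+T^{-2/3}+\delta_x^2)$, and the update quantizers do not affect the leading term. Linear speedup persists, up to logarithms, for $\epsilon$ as small as $N^3/T$.
- We prove a matching lower bound for the method (Theorem 3.3). It shows that the threshold $N^3/T$ cannot be lowered. It also shows that the residual error changes from quadratic to linear at $\sqrt\epsilon\approx L\delta_x$, where $L$ is the smoothness constant.

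## 2 Related Works

### 2.1 Distributed Quantized Algorithms

Error feedback for SGD was analyzed by Stich et al. [9] and Karimireddy et al. [10], whose error-corrected iterate we use. Rates of the form $1/\sqrt{NT}+T^{-2/3}$ are known for compressed SGD [11].

The closest successor of [1] is Efficient-Adam [2]. It compresses updates in both directions and reduces the dependence on $1/\epsilon$ to a logarithm. It still assumes bounded gradients, and its bound does not improve with $N$. The absence of linear speedup in [1, 2] is pointed out in [4, 5].

Linear speedup has been proved for other compressed adaptive methods. Comp-AMS [6] keeps a single AMSGrad preconditioner on the server. LoDAdaC [7] uses local preconditioners that exclude the current gradient. Both analyses assume bounded gradients and depend polynomially on $1/\epsilon$, and [7] lists the bounded-variance case as future work. Both allow the workers to have different objectives, which [1, 2] and the present paper do not.

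Tang et al. [8] study Adam under floating-point quantization. They assume bounded gradients and obtain an error linear in the weight precision.

| Analysis | Stochastic gradients | Dependence on $1/\epsilon$ | Linear speedup | Weight quantization error |
|---|---|---|---|---|
| Quantized Adam [1] | bounded | polynomial | no | $\delta_x/\sqrt\epsilon$ |
| Efficient-Adam [2] | bounded | logarithmic | no | not treated |
| Comp-AMS [6] | bounded | polynomial | yes | not treated |
| LoDAdaC [7] | bounded | polynomial | yes | not treated |
| This paper | bounded variance | logarithmic at rate $1/\sqrt T$ | for $T\epsilon\gtrsim N^3$ (sharp) | $\min\{\delta_x,\delta_x^2/\sqrt\epsilon\}$ (sharp) |

*Table 1. Guarantees for compressed adaptive methods. Sharpness is up to logarithmic factors.*

### 2.2 Adaptive Learning Rate

We use three tools from the single-machine theory: a predictable surrogate for the denominator, a logarithmic bound on sums of normalized gradients, and the representation of Adam as weighted AdaGrad. They come from Ward et al. [13] and Zou et al. [14]; see also [15]. Removing momentum by an auxiliary sequence is standard as well [19].

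For unquantized Adam on one machine, bounded gradients are known to be unnecessary [16, 17]. Jin et al. [17] bound the expected squared gradient norm by $O(d/\sqrt T+d^2/T)$ under bounded variance. Our final step, which removes the preconditioner, is a self-bounding argument of the kind used in [13, 16, 17]. Cheng and Glasgow [18] analyze a clipped distributed Adam with local steps and no compression.

Our lower bound shapes the objective along a precomputed trajectory, a familiar device in algorithm-specific lower bounds [20, 21].

The new ingredients are the tracking estimate in Lemma 4.4, its use to control the bias of local normalization in Lemma 4.5, and the coupled hard instance in Lemma 4.8.

## 3 Main Results

We minimize $f:\mathbb R^d\to\mathbb R$ with the following method. Operations on vectors are coordinatewise. A bar denotes the average over workers $i=1,\dots,N$. The point $x_1$ is deterministic, and all moments and errors start at zero.

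**Algorithm 1 (the parameter server).** For $t=1,\dots,T$:

1. Broadcast $\hat x_t=Q_x(x_t)$ and receive $p_t^1,\dots,p_t^N$.
2. Set $p_t^0=Q_s(\bar p_t+e_t^0)$ and $e_{t+1}^0=\bar p_t+e_t^0-p_t^0$.
3. Set $x_{t+1}=x_t-p_t^0$.

**Algorithm 2 (worker $i$).** For $t=1,\dots,T$:

1. Receive $\hat x_t$ and draw a stochastic gradient $g_t^i$ at $\hat x_t$.
2. Set $v_t^i=\theta_tv_{t-1}^i+(1-\theta_t)(g_t^i)^2$ and $m_t^i=\beta m_{t-1}^i+(1-\beta)g_t^i$.
3. Set $u_t^i=\alpha_tm_t^i/\sqrt{v_t^i+\epsilon}$.
4. Send $p_t^i=Q_g(u_t^i+e_t^i)$ and set $e_{t+1}^i=u_t^i+e_t^i-p_t^i$.

When $Q_s$ is the identity, this is the method of [1]. (The server step is printed there with a plus sign, but the proofs use the minus sign.) We include $Q_s$ to cover the two-way compression of [2].

Let $\mathbb E_t$ denote expectation conditional on the history before the gradients of round $t$ are drawn. A quantity determined by this history is called *predictable*. Write $G_t=\nabla f(\hat x_t)$.

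**Assumption 1.** The gradient $\nabla f$ is $L$-Lipschitz, and $f(x_1)-\inf f\le\Delta$. Given the history, $g_t^1,\dots,g_t^N$ are independent, with $\mathbb E_tg_t^i=G_t$ and $\mathbb E_t\|g_t^i-G_t\|^2\le\sigma^2$.

**Assumption 2.** There are $\delta_g,\delta_s\in(0,1]$ such that $\|Q_g(u)-u\|\le(1-\delta_g)\|u\|$ and $\|Q_s(u)-u\|\le(1-\delta_s)\|u\|$ for all $u$.

**Assumption 3.** For all $x$, we have $\|Q_x(x)-x\|\le\delta_x$.

**Assumption 4.** We have $\alpha,\epsilon>0$, $\beta\in[0,1)$, and integers $2\le T_0\le T$. With $n_t=\max\{t,T_0\}$, the schedules are $\alpha_t=\alpha/\sqrt{n_t}$ and $\theta_t=1-1/n_t$.

The choice $T_0=T$ is the constant schedule under which [1] obtains its best rate. The choice $T_0=2$ gives the decaying schedule $\alpha_t=\alpha/\sqrt t$, $\theta_t=1-1/t$ from the second round on.

Let $\tau$ be uniform on $\{1,\dots,T\}$ and independent of the run. We write

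$$
X=\mathbb E\|\nabla f(\hat x_\tau)\|^2,\quad \kappa=\frac1{1-\beta},\quad \delta=\delta_g\delta_s,\quad \Phi(b)=\min\Big\{b,\frac{b^2}{\sqrt\epsilon}\Big\},\quad \Lambda=\log\Big(3+\frac1\epsilon\Big).
$$

The symbols $\lesssim$ and $\gtrsim$ hide absolute constants only. The letters $C,c$ denote positive constants that depend only on $L,\Delta,\sigma,\beta,d,\delta_g,\delta_s$. By the *standard regime* we mean $T_0=T$, $\epsilon\le\sigma^2$ and $\delta_x\le1$.

### 3.1 Single-Machine Analysis

The improvement in the weight quantization error is already visible with one worker.

**Theorem 3.1.** *Suppose that Assumptions 1–4 hold in the standard regime, with $N=1$ and $\alpha=1$. Then*

$$
X\le C\Lambda^2\Big(\frac1{\sqrt T}+\Phi(\delta_x)\Big).
$$

For fixed $\epsilon$, precision $\xi$ therefore requires only $\delta_x=O(\sqrt\xi)$. The bound of [1] requires $\delta_x=O(\xi)$.

### 3.2 Multi-Worker Analysis

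**Theorem 3.2.** *Suppose that Assumptions 1–4 hold. Define*

$$
\Gamma=\frac{\kappa^{3/2}L\alpha}{\delta}+\kappa\Big(\sigma+\sqrt\epsilon+L\delta_x+\sqrt{L\Delta/d}\Big)
$$

*and, for $D\ge d$,*

$$
R(D)=\frac1{\sqrt T}\left[\frac\Delta\alpha+\frac{\kappa L\alpha D}{N}+\kappa D\Gamma\min\Big\{1,\frac{\Gamma}{\sqrt{T_0\epsilon}}\Big\}\right]+\min\Big\{\kappa\sqrt D\,L\delta_x,\ \frac{L^2\delta_x^2}{\sqrt\epsilon}\Big\}.
$$

*Let $\ell=\log\big(3+\frac{T}{T_0}\cdot\frac{\sigma^2+\epsilon+R(d)^2}{d\epsilon}\big)$. Then*

$$
X\lesssim(\sigma+\sqrt\epsilon)\,R(d\ell)+R(d\ell)^2 .
$$

**Corollary 3.2.1.** *Suppose that Assumptions 1–4 hold in the standard regime. Put*

$$
N_{\rm eff}=\min\{N,\,1+(T\epsilon)^{1/3}\},\qquad P=\frac1{\sqrt{TN_{\rm eff}}}+\Phi(\delta_x).
$$

*The choice $\alpha=\sqrt{N_{\rm eff}}$ gives $X\le C(\Lambda P+\Lambda^2P^2)$. In particular, for fixed $\epsilon$ and $\xi\in(0,1]$, we reach $X\le\xi+O(\delta_x^2)$ with*

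$$
T=O\Big(\frac1{N\xi^2}+\frac1{\xi^{3/2}}\Big).
$$

The corresponding result of [1] is $X\le\xi+O(\delta_x)$ with $T=O(1/\xi^2)$. We record four further consequences of Theorem 3.2.

*Remark 1 (residual error).* Suppose that $\|g_t^i\|\le G_{\max}$, as in [1]. Then we may take $\sigma\le G_{\max}$, and $X\le G_{\max}^2$. Hence $X\lesssim\sqrt{G_{\max}^2+\epsilon}\,R(d\ell)$, and the residual error is at most a constant times $\sqrt{1+G_{\max}^2/\epsilon}\,L^2\delta_x^2$. This improves the term $C_{10}$ of [1] by a factor of order $L\delta_x/G_{\max}$. When $L\delta_x\ge G_{\max}$, that term exceeds the trivial bound $G_{\max}^2$.

*Remark 2 (compression).* For $\delta_x=0$, $T_0=T$ and $\alpha=\sqrt{N\Delta/(\kappa Ld)}$, we have

$$
R(d\ell)\le2\ell\sqrt{\frac{\kappa dL\Delta}{NT}}+\frac{\kappa d\ell\,\Gamma^2}{T\sqrt\epsilon}.
$$

As $T\to\infty$, the factor $\ell$ tends to a limit independent of $\delta$. So the leading term does not depend on the update quantizers.

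*Remark 3 (unknown horizon).* Fix $\epsilon$ and let $\delta_x\le1$. The choices $\alpha=\sqrt N$ and $T_0=\max\{2,N^3\}$ give $X=O(\log T/\sqrt{NT}+\delta_x^2)$ for every $T\ge T_0$.

*Remark 4 (Efficient-Adam).* The method of [2] starts from $v_0=\epsilon_0$ and divides by $\sqrt{v_t}$. It uses $\alpha_t=\alpha_0/\sqrt T$ and $\theta_t=1-\theta/T$. For $\theta\in(0,1]$ and compressors satisfying Assumption 2, Theorem 3.2 holds for that method with $T_0=T$, $\epsilon=\epsilon_0/\theta$ and $\alpha=\alpha_0/\sqrt\theta$. This is checked in Notation 1.

### 3.3 Lower Bounds

**Theorem 3.3.** *Let $d\ge3$, $N\ge1$, $L,\Delta>0$ and $\delta_x\ge0$. Suppose that Assumption 4 holds with $T_0=T\ge8\kappa$ and $\epsilon\le\sigma^2$. Then there are an objective, a gradient oracle and quantizers that satisfy Assumptions 1–3 with $\delta_g=1/2$ and $\delta_s=1$, and for which*

$$
X\gtrsim\frac1{\kappa^2}\min\left\{\sigma^2,\ L\Delta,\ \sigma\Big[\frac{\Delta}{\alpha\sqrt T}+\frac{L\alpha}{N\sqrt T}+\Phi\Big(\frac{L\alpha}{\sqrt T}\Big)+\Phi(L\delta_x)\Big]\right\}.
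$$

*All workers use the same oracle, and its outputs are bounded.*

The instance may depend on the hyperparameters. Since its stochastic gradients are bounded, assuming bounded gradients would not improve the rate.

**Corollary 3.3.1.** *Consider the standard regime with $L,\Delta>0$, $d\ge3$, $\delta_g\le1/2$ and $T\ge8\kappa$. Let $\mathcal X(\alpha)$ be the supremum of $X$ over all instances satisfying Assumptions 1–3. Then*

$$
cP\le\inf_{\alpha>0}\mathcal X(\alpha)\le C(\Lambda P+\Lambda^2P^2).
$$

*Even if all three quantizers are the identity, the worst-case value of $X$ is at least $c/\sqrt{T(1+T\epsilon)}$ for every $\alpha$ and $N$.*

Thus linear speedup requires $T\epsilon$ to be at least of order $N^3$. When $\epsilon=O(1/T)$, no number of workers improves on the order $1/\sqrt T$, even with exact communication.

## 4 Proof Details

### 4.1 Proof of Theorems 3.1 and 3.2

The proof separates the centered noise, which averages over workers, from all other errors. The other errors are treated as perturbations of the gradient. Each perturbation is bounded in two ways, which produces the minima in $R(D)$.

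**Notation 1.** We omit the worker index when no confusion can arise. Let $w_t=(1-1/T_0)^{1-\min\{t,T_0\}}$. Put $B_0^2=(T_0-1)\epsilon$ and $B_t^2=w_tn_t(v_t+\epsilon)$ for $t\ge1$. We have $w_1=1$ and $w_t(n_t-1)=w_{t-1}n_{t-1}$ for $t\ge2$. With $\epsilon'=\epsilon$, it follows that

$$
u_t=\alpha\sqrt{w_t}\,\frac{m_t}{B_t},\qquad B_t^2=B_{t-1}^2+w_t(g_t^2+\epsilon'),\qquad 1\le w_t\le3, \tag{1}
$$

$$
\tfrac12n_t\epsilon+\sum_{k\le t}g_k^2\ \le\ B_t^2\ \le\ 3T\epsilon+3\sum_{k\le t}g_k^2. \tag{2}
$$

The proof uses the schedule only through (1), (2), $B_0>0$ and $0\le\epsilon'\le\epsilon$. In the setting of Remark 4, these hold with $w_t=(1-\theta/T)^{1-t}$, $B_t^2=w_tTv_t/\theta$, $B_0^2=(T-\theta)\epsilon$ and $\epsilon'=0$. In both settings we put $w_t=w_T$ for $t>T$.

Define the vectors

$$
q_t=\frac{g_t}{B_t},\qquad y_t=\frac{m_t}{B_t},\qquad \sigma_t^2=\mathbb E_t(g_t-G_t)^2,\qquad A_t^2=B_{t-1}^2+w_t\epsilon',
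$$

$$
\hat B_t^2=\mathbb E_tB_t^2=A_t^2+w_t(G_t^2+\sigma_t^2).
$$

For an array $a=(a_t^i)$ of random vectors, put

$$
[a]^2=\frac1N\sum_{i=1}^N\sum_{t=1}^T\|a_t^i\|^2,\qquad \|a\|_*=\big(\mathbb E[a]^4\big)^{1/4},\qquad \tilde a_t^i=\big(\mathbb E_t(a_t^i)^2\big)^{1/2}.
$$

Here $\mathbb E[a]^4$ is the expectation of $[a]^4$. A sequence common to all workers, such as $G$ or $p^0$, is regarded as an array constant in $i$. The map $\|\cdot\|_*$ is a norm, and $\big\|[a][a']\big\|_{L^2}\le\|a\|_*\|a'\|_*$.

The first lemma is a case of a classical inequality [22].

**Lemma 4.1.** *Every bounded array $a$ satisfies $\|\tilde a\|_*^2\le2\|a\|_*^2$.*

*Proof.* Let $Z_t=\frac1N\sum_i\|a_t^i\|^2$ and $S_t=\sum_{k\le t}\mathbb E_kZ_k$. Then $S_T^2\le2\sum_tS_t\mathbb E_tZ_t$, and $S_t$ is predictable. Hence

$$
\mathbb ES_T^2\le2\,\mathbb E\sum_tS_tZ_t\le2\|S_T\|_{L^2}\Big\|\sum_tZ_t\Big\|_{L^2}.
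$$

Since $S_T=[\tilde a]^2$ and $\sum_tZ_t=[a]^2$, the claim follows. ∎

**Lemma 4.2.** *We have $|q_t|\le1$, $|y_t|\le\kappa^{-1/2}$ and $X<\infty$. Moreover, $\|y\|_*^2\le\|q\|_*^2\le D$ and $\|\tilde q\|_*^2\le2D$, where*

$$
D:=d\log\Big(3+\frac{2T(X+\sigma^2)}{dT_0\epsilon}\Big). \tag{3}
$$

*Proof.* We have $m_t=(1-\beta)\sum_{k\le t}\beta^{t-k}g_k$, with weights summing to at most one. Jensen's inequality and (2) give $m_t^2\le(1-\beta)B_t^2$ and $g_t^2\le B_t^2$. So the updates are bounded. By Assumptions 2 and 3, the errors, the iterates and $G_t$ are then bounded by deterministic constants that may depend on $T$. In particular $X<\infty$.

Since $B_t$ is nondecreasing, $|y_t|\le(1-\beta)\sum_{k\le t}\beta^{t-k}|q_k|$. Young's convolution inequality gives $[y]\le[q]$.

By (2) and the inequality $(b-a)/b\le\log(b/a)$ for $0<a\le b$, each coordinate $j$ satisfies

$$
\sum_tq_{t,j}^2\le\log\Big(1+\frac{2\sum_tg_{t,j}^2}{T_0\epsilon}\Big).
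$$

Concavity of the logarithm gives $[q]^2\le d\log\big(3+2[g]^2/(dT_0\epsilon)\big)$. The function $\log^2(3+\cdot)$ is concave on $[0,\infty)$, and $[g]^2$ has expectation at most $T(X+\sigma^2)$. Therefore $\|q\|_*^2\le D$. Lemma 4.1 gives the bound on $\tilde q$. ∎

Until the end of the proof of Theorem 3.2, $D$ denotes the quantity (3). Note that $D\ge d$.

**Lemma 4.3.** *There are predictable points $z_t$ and deterministic numbers $c_t\in[1,\sqrt3]$ such that $z_1=x_1$ and*

$$
z_{t+1}=z_t-\alpha c_t\bar s_t,\qquad s_t:=q_t-\kappa\beta\,y_{t-1}\Big(1-\frac{B_{t-1}}{B_t}\Big).
$$

*Moreover, $\|p^0\|_*\lesssim\alpha\sqrt D/\delta$ and $\|z-x\|_*\lesssim\kappa\alpha\sqrt D/\delta$.*

*Proof.* Consider one error-feedback loop with inputs $a_t$ and parameter $\delta'$. Its errors satisfy $e_1=0$ and $\|e_{t+1}\|\le(1-\delta')(\|a_t\|+\|e_t\|)$. Measure sequences in the $\ell_2$ norm over time. The errors are then at most $(1-\delta')/\delta'$ times the inputs, and the outputs $a_t+e_t-e_{t+1}$ are at most $2/\delta'$ times the inputs.

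Apply this to each worker and then to the server. With $\mathcal E_t=e_t^0+\bar e_t$, we obtain

$$
[p^0]\le\frac4\delta[u],\qquad[\mathcal E]\le\frac3\delta[u],\qquad[u]\le\sqrt3\,\alpha[y].
$$

The update rules also give $x_{t+1}-\mathcal E_{t+1}=x_t-\mathcal E_t-\bar u_t$.

Let $c_t=(1-\beta)\sum_{k\ge0}\beta^k\sqrt{w_{t+k}}$, so that $\kappa c_t=\sqrt{w_t}+\kappa\beta c_{t+1}$. Define

$$
z_t=x_t-\mathcal E_t-\alpha\kappa\beta c_t\bar y_{t-1}.
$$

Then $z_{t+1}-z_t=-\alpha c_t\kappa(\bar y_t-\beta\bar y_{t-1})$. Since $y_t=\beta y_{t-1}B_{t-1}/B_t+(1-\beta)q_t$, we have $\kappa(y_t-\beta y_{t-1})=s_t$. The norm bounds follow from Lemma 4.2. ∎

The next lemma replaces the bounded-gradient assumption. It shows that each worker's denominator keeps up with the true gradient, apart from an excess with a small sum of squares.

**Lemma 4.4.** *Let $\lambda=1/(9\kappa)$. There is a bounded predictable array $h\ge0$ such that*

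$$
|G_t|\le\sqrt\lambda\,B_{t-1}+2\sigma+2L\delta_x+h_t,\qquad \|h\|_*\lesssim\sqrt{\kappa L\Delta}+\frac{\kappa L\alpha\sqrt D}{\delta}.
$$

*Proof.* Put $H_t=|\nabla f(x_t)|-L\delta_x-2\sigma$ and $h_t=(H_t-\sqrt\lambda B_{t-1})_+$. The first inequality follows from $\|G_t-\nabla f(x_t)\|\le L\delta_x$.

Let $\chi_t$ be the indicator of the event $\|g_t-G_t\|\le2\sigma$. Markov's inequality gives $\mathbb E_t\chi_t\ge3/4$. On this event, $|g_t|\ge H_t$ in every coordinate.

By (1), $\lambda B_t^2\ge(1-\lambda)\lambda B_{t-1}^2+\lambda g_t^2$. Concavity of the square root gives

$$
\sqrt\lambda B_t\ge(1-\lambda)\sqrt\lambda B_{t-1}+\lambda|g_t|.
$$

We use this when $\chi_t=1$, and $B_t\ge B_{t-1}$ when $\chi_t=0$. In both cases $(H_t-\sqrt\lambda B_t)_+\le(1-\lambda\chi_t)h_t$. Since $\|H_{t+1}-H_t\|\le L\|p_t^0\|$, it follows that

$$
\|h_{t+1}\|\le(1-\lambda\chi_t)\|h_t\|+L\|p_t^0\|.
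$$

Square this inequality, sum over $t$, and average over workers. As $\|h_1\|^2\le\|\nabla f(x_1)\|^2\le2L\Delta$, we get

$$
\lambda[\chi h]^2\le2L\Delta+2L[h][p^0]+L^2[p^0]^2.
$$

Because $h$ is predictable, $h_t^2\le\frac43\mathbb E_t(\chi_th_t)^2$. Lemma 4.1 gives $\|h\|_*^2\le\frac83\|\chi h\|_*^2$. Therefore

$$
\|h\|_*^2\le24\kappa\big(2L\Delta+2L\|h\|_*\|p^0\|_*+L^2\|p^0\|_*^2\big).
$$

Solving this quadratic inequality gives $\|h\|_*\lesssim\sqrt{\kappa L\Delta}+\kappa L\|p^0\|_*$. Lemma 4.3 completes the proof. ∎

**Notation 2.** Split the direction $s_t$ into $\mu_t=\mathbb E_ts_t$ and $\nu_t=s_t-\mu_t$. Put

$$
\zeta_t=\big(|\hat B_t\mu_t-G_t|-\tfrac12|G_t|\big)_+,\qquad W_t=|G_t|+\zeta_t,\qquad K=\kappa D\Gamma\min\Big\{1,\frac\Gamma{\sqrt{T_0\epsilon}}\Big\}.
$$

By definition, $|\hat B_t\mu_t-G_t|\le\frac12|G_t|+\zeta_t$. Consequently, in each coordinate,

$$
\hat B_t|\mu_t|\le\tfrac32W_t,\qquad \hat B_tG_t\mu_t\ge\tfrac12G_t^2-|G_t|\zeta_t\ge\tfrac12W_t^2-2W_t\zeta_t. \tag{4}
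$$

**Lemma 4.5.** *The array $\zeta$ is bounded, $\|\zeta\|_*\lesssim\Gamma\sqrt D$, and $\|\mu\|_*+\|W/\hat B\|_*\lesssim\kappa\sqrt D$.*

*Proof.* We work in one coordinate and treat the two terms of $s_t$ in turn.

Let $\omega^2=G_t^2+\sigma_t^2$. The map $a\mapsto(A_t^2+w_ta^2)^{1/2}$ is $\sqrt3$-Lipschitz, so

$$
\mathbb E_t(\hat B_t-B_t)^2\le3\mathbb E_t(\omega-|g_t|)^2=6\omega(\omega-\mathbb E_t|g_t|)\le6\omega(\omega-|G_t|)\le6\sigma_t^2.
$$

Since $G_t=\mathbb E_t(B_tq_t)$, the Cauchy–Schwarz inequality yields

$$
|\hat B_t\mathbb E_tq_t-G_t|=\big|\mathbb E_t\big((\hat B_t-B_t)q_t\big)\big|\le\sqrt6\,\sigma\tilde q_t. \tag{5}
$$

For the momentum term, Jensen's inequality gives $\mathbb E_t(1/B_t)\ge1/\hat B_t$. Hence

$$
0\le\hat B_t\,\mathbb E_t(1-B_{t-1}/B_t)\le\hat B_t-B_{t-1}. \tag{6}
$$

Let $G'=\min\{|G_t|,\sqrt\lambda B_{t-1}\}$. Then

$$
\sqrt{B_{t-1}^2+3G'^2}-B_{t-1}\le\frac{3G'^2}{2B_{t-1}}\le\frac32\sqrt\lambda\,|G_t|=\frac{|G_t|}{2\sqrt\kappa}.
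$$

Lemma 4.4 gives $|G_t|-G'\le2\sigma+2L\delta_x+h_t$. Since $\hat B_t^2\le B_{t-1}^2+3(G_t^2+\sigma^2+\epsilon)$, the triangle inequality shows that

$$
\hat B_t-B_{t-1}\le\frac{|G_t|}{2\sqrt\kappa}+\sqrt3\,\big(3\sigma+2L\delta_x+\sqrt\epsilon+h_t\big). \tag{7}
$$

In $\hat B_t\mu_t$, the quantity (6) is multiplied by a factor of absolute value at most $\kappa|y_{t-1}|\le\sqrt\kappa$. The first term of (7) thus contributes at most $|G_t|/2$. Combining (5)–(7), we obtain

$$
\zeta_t\le\sqrt6\,\sigma\tilde q_t+\sqrt3\,\kappa\big(3\sigma+2L\delta_x+\sqrt\epsilon\big)|y_{t-1}|+\sqrt{3\kappa}\,h_t.
$$

Lemmas 4.2 and 4.4, together with $D\ge d$, give $\|\zeta\|_*\lesssim\Gamma\sqrt D$.

Finally, we have

$$
|\mu_t|\le\tilde q_t+\kappa|y_{t-1}|,\qquad |G_t|\le\mathbb E_t(B_t|q_t|)\le\hat B_t\tilde q_t,\qquad \zeta_t\le\hat B_t|\mu_t|+|G_t|.
$$

The last claim now follows from Lemma 4.2. ∎

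**Lemma 4.6.** *We have $\|\bar\nu\|_*^2\lesssim\kappa D/N$. In addition, $\sum_j\hat B_{t,j}\mathbb E_t\nu_{t,j}^2\lesssim K$ for every worker and every round.*

*Proof.* In one coordinate, consider the unit vector $U=(A_t,\sqrt{w_t}\,g_t)/B_t\in\mathbb R^2$. Then

$$
s_t=\langle\pi,U\rangle-\kappa\beta y_{t-1},\qquad \pi=\big(\kappa\beta y_{t-1}B_{t-1}/A_t,\ w_t^{-1/2}\big).
$$

The vector $\pi$ is predictable, and $\|\pi\|^2\le\kappa\beta^2+1\le\kappa$. For any predictable $U'\in\mathbb R^2$ we therefore have

$$
|\nu_t|\le\sqrt\kappa\,\big(\|U-U'\|+\mathbb E_t\|U-U'\|\big),\qquad \mathbb E_t\nu_t^2\le\kappa\,\mathbb E_t\|U-U'\|^2.
$$

First take $U'=(1,0)$. Then $\|U-U'\|^2=2(1-A_t/B_t)\le2(1-A_t^2/B_t^2)\le6q_t^2$. Hence $|\nu_t|\le\sqrt{6\kappa}\,(|q_t|+\tilde q_t)$ and $\|\nu\|_*^2\lesssim\kappa D$.

To average over workers, write

$$
[\bar\nu]^2=\frac{[\nu]^2}{N}+\sum_tJ_t,\qquad J_t=\frac1{N^2}\sum_{i\ne k}\langle\nu_t^i,\nu_t^k\rangle.
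$$

The vectors $\nu_t^i$ are conditionally independent and centered. Thus $\mathbb E_tJ_t=0$, and

$$
\mathbb E_tJ_t^2=\frac2{N^4}\sum_{i\ne k}\mathbb E_t\langle\nu_t^i,\nu_t^k\rangle^2\le\frac2{N^2}\Big(\frac1N\sum_i\|\tilde\nu_t^i\|^2\Big)^2.
$$

Orthogonality of martingale differences gives $\|\sum_tJ_t\|_{L^2}\le\sqrt2\,\|\tilde\nu\|_*^2/N$. By Lemma 4.1, $\|\bar\nu\|_*^2\le4\|\nu\|_*^2/N$. This proves the first claim.

Next take $U'=(A_t,\sqrt{w_t}\,G_t)/B'$, where $B'^2=A_t^2+w_tG_t^2$. Nonzero vectors $a,b$ satisfy $\big\|a/\|a\|-b/\|b\|\big\|\le2\min\{1,\|a-b\|/\|b\|\}$. Since $\hat B_t^2=B'^2+w_t\sigma_t^2$, this gives

$$
\mathbb E_t\nu_t^2\le4\kappa\min\Big\{1,\frac{w_t\sigma_t^2}{B'^2}\Big\}\le\frac{24\kappa\sigma_t^2}{\hat B_t^2}.
$$

We have $\hat B_{t,j}\ge\max\{\sigma_{t,j},\sqrt{T_0\epsilon/2}\}$ and $\sum_j\sigma_{t,j}^2\le\sigma^2$. Therefore

$$
\sum_j\hat B_{t,j}\mathbb E_t\nu_{t,j}^2\lesssim\kappa\min\Big\{\sqrt d\,\sigma,\frac{\sigma^2}{\sqrt{T_0\epsilon}}\Big\}\le K.\qquad∎
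$$

**Proof of Theorem 3.2.** For two arrays, define

$$
\langle a,a'\rangle_B=\frac1N\sum_{i,t,j}\frac{|a_{t,j}^i|\,|(a')_{t,j}^i|}{\hat B_{t,j}^i}.
$$

Put $Y=\langle W,W\rangle_B$ and $V=\|Y\|_{L^2}$. The number $V$ is finite because $W$ and $1/\hat B$ are bounded. For a predictable sequence $a$ common to all workers, put $M(a)=\sum_tc_t\langle a_t,\bar\nu_t\rangle$.

*Step 1: a pathwise descent inequality.* Write $\nabla f(z_t)=G_t+b_t+r_t$, where

$$
b_t=\nabla f(x_t)-G_t,\qquad r_t=\nabla f(z_t)-\nabla f(x_t).
$$

Then $\|b_t\|\le L\delta_x$. By Lemmas 4.3 and 4.5, the array $\zeta'=\zeta+|r|+L\alpha|\bar\mu|$ satisfies $\|\zeta'\|_*\lesssim\Gamma\sqrt D$. Smoothness gives

$$
f(z_{t+1})\le f(z_t)-\alpha c_t\langle G_t+b_t+r_t,\ \bar\mu_t+\bar\nu_t\rangle+L\alpha^2c_t^2\big(\|\bar\mu_t\|^2+\|\bar\nu_t\|^2\big).
$$

Sum over $t$ and divide by $\alpha$. Write $\|\bar\mu_t\|^2=\frac1N\sum_i\langle\bar\mu_t,\mu_t^i\rangle$, and apply (4) to each worker. The result is

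$$
Y\lesssim\frac\Delta\alpha+L\alpha[\bar\nu]^2+\langle W,b\rangle_B+\langle W,\zeta'\rangle_B+|M(G)|+|M(b)|+|M(r)|. \tag{8}
$$

*Step 2: two bounds for each perturbation.* Define

$$
\Psi(a)=\min\big\{\kappa\sqrt D\,\|a\|_*,\ \|\langle a,a\rangle_B\|_{L^2}\big\}.
$$

The Cauchy–Schwarz inequality gives both $\langle W,a\rangle_B\le[W/\hat B][a]$ and $\langle W,a\rangle_B\le\sqrt{Y\langle a,a\rangle_B}$. We use whichever corresponds to the smaller entry of $\Psi(a)$. By Lemma 4.5,

$$
\|\langle W,a\rangle_B\|_{L^2}\lesssim\Psi(a)+\sqrt{V\Psi(a)}. \tag{9}
$$

The martingale $M(a)$ also has two bounds, both from Lemma 4.6. First,

$$
\mathbb EM(a)^2\le3\,\mathbb E\sum_t\|a_t\|^2\|\bar\nu_t\|^2\le3\|a\|_*^2\|\bar\nu\|_*^2\lesssim\kappa D\|a\|_*^2.
$$

Second, conditional independence and the weighted Cauchy–Schwarz inequality give

$$
\mathbb EM(a)^2\le\frac3{N^2}\sum_{t,i}\mathbb E\left(\sum_j\frac{a_{t,j}^2}{\hat B_{t,j}^i}\cdot\sum_j\hat B_{t,j}^i\,\mathbb E_t(\nu_{t,j}^i)^2\right)\lesssim K\,\mathbb E\langle a,a\rangle_B.
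$$

Since $\langle G,G\rangle_B\le Y$, these estimates imply

$$
\|M(a)\|_{L^2}\lesssim\Psi(a)+K,\qquad\|M(G)\|_{L^2}\lesssim\sqrt{KV}. \tag{10}
$$

By (2), $\hat B_t\ge\sqrt{n_t\epsilon/2}$. Using $n_t\ge T_0$ for $\zeta'$, and $\sum_tn_t^{-1/2}\le2\sqrt T$ for $b$, we find

$$
\Psi(r)\le\Psi(\zeta')\lesssim K,\qquad \Psi(b)\lesssim\sqrt T\min\Big\{\kappa\sqrt D\,L\delta_x,\frac{L^2\delta_x^2}{\sqrt\epsilon}\Big\}.
$$

Now take $L^2$ norms in (8), and insert (9), (10) and Lemma 4.6. This yields

$$
V\lesssim\frac\Delta\alpha+\frac{\kappa L\alpha D}N+K+\Psi(b)+\sqrt{V\big(K+\Psi(b)\big)}.
$$

Hence $V\lesssim\sqrt T\,R(D)$.

*Step 3: removing the preconditioner.* Let $S^i=\sum_t\|g_t^i\|^2+[G]^2+\sigma^2$. Taking conditional expectations in (2) shows that $(\hat B_{t,j}^i)^2\le3(T\epsilon+S^i)$. By convexity of $a\mapsto a^{-1/2}$,

$$
Y\ge\langle G,G\rangle_B\ge\frac{[G]^2}{\sqrt{3(T\epsilon+\bar S)}}.
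$$

The expectation of $[G]^2$ is $TX$, and $\mathbb E\bar S\le2T(X+\sigma^2)$. The Cauchy–Schwarz inequality gives $TX\le V\sqrt{3T(\epsilon+2X+2\sigma^2)}$. Thus $X\lesssim R(D)\sqrt{\epsilon+\sigma^2+X}$, and so

$$
X\lesssim(\sigma+\sqrt\epsilon)R(D)+R(D)^2. \tag{11}
$$

*Step 4: removing $X$ from the logarithm.* The function $R$ is nondecreasing, and $R(kD')\le kR(D')$ for $k\ge1$ and $D'\ge d$. Put $\ell'=D/d\ge1$. By (11),

$$
X+\sigma^2\lesssim\ell'^2\big(\sigma^2+\epsilon+R(d)^2\big).
$$

Substituting this into (3) gives $\ell'\le\ell+2\log\ell'+O(1)$, with an absolute constant. Since $\ell\ge1$, we conclude that $\ell'\lesssim\ell$. Therefore $R(D)\lesssim R(d\ell)$, and (11) proves the theorem. ∎

**Proof of Theorem 3.1 and Corollary 3.2.1.** Let $1\le\alpha^2\le N_{\rm eff}$. Then $\alpha/N\le1/\alpha$, and in the standard regime $\Gamma\le C\alpha$.

If $T\epsilon\le1$, then $\alpha^2\le2$. Otherwise $\alpha^3\le2^{3/2}\sqrt{T\epsilon}$. In both cases $\min\{\alpha,\alpha^2/\sqrt{T\epsilon}\}\lesssim1/\alpha$. It follows that

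$$
R(d)\le C\Big(\frac1{\alpha\sqrt T}+\Phi(\delta_x)\Big)\le2C.
$$

Hence $\ell\le C\Lambda$ and $R(d\ell)\le C\Lambda R(d)$.

Theorem 3.2 with $\alpha=1$ now gives Theorem 3.1. With $\alpha=\sqrt{N_{\rm eff}}$ it gives the bound in the corollary. The iteration count follows from

$$
(TN_{\rm eff})^{-1/2}\le(NT)^{-1/2}+T^{-2/3}\epsilon^{-1/6}.\qquad∎
$$

### 4.2 Proof of Theorem 3.3

**Notation 3.** The auxiliary symbols of Section 4.1 are not used here. In every instance below, $x_1=0$, $Q_s$ is the identity, and $|\partial_1f|\le\sigma/2$.

The oracle returns all partial derivatives exactly except the first. For the first it returns $\pm\sigma$ with probabilities $\frac12\pm\partial_1f/(2\sigma)$, independently for each worker. This oracle is unbiased, and its variance lies in $[\frac34\sigma^2,\sigma^2]$.

For every worker, $v_{t,1}=\sigma^2(1-(1-1/T)^t)$. This value is deterministic and lies in $[\sigma^2t/(2T),\sigma^2]$. Hence $u_{t,1}=\eta_tm_{t,1}$ for deterministic numbers $\eta_t$. Since $\epsilon\le\sigma^2$, they satisfy

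$$
\frac\eta{\sqrt2}\le\eta_t\le\eta\sqrt{\frac{2T}t},\qquad\text{where }\ \eta:=\frac{\alpha}{\sigma\sqrt T}. \tag{12}
$$

We also put $\rho_0=\alpha/(46\kappa\sqrt T)$.

**Lemma 4.7.** *For deterministic numbers $a_k$, let $M=\sum_ka_k(\bar g_{k,1}-G_{k,1})$ and $\varsigma^2=\sigma^2\sum_ka_k^2/N$. Then $\mathbb P(|M|\ge\varsigma/2)\gtrsim1$ and $\mathbb P(M\le0)\gtrsim1$.*

*Proof.* We may assume $\varsigma>0$. Order the samples by round and then by worker. Then $M$ is a sum of martingale differences, and each difference from round $k$ lies in a predictable interval of length $2\sigma|a_k|/N$.

The Azuma–Hoeffding inequality gives $\mathbb P(|M|\ge s)\le2\exp(-s^2/(2\varsigma^2))$, so $\mathbb EM^4\le16\varsigma^4$. Also $\frac34\varsigma^2\le\mathbb EM^2\le\varsigma^2$. The Paley–Zygmund inequality applied to $M^2$ gives the first claim.

In particular $\mathbb E|M|\gtrsim\varsigma$. Since $\mathbb EM=0$, we have $\frac12\mathbb E|M|=\mathbb E(-M)_+\le\varsigma\sqrt{\mathbb P(M\le0)}$. This gives the second claim. ∎

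In the next construction, the second partial derivative is negative at every queried point, but the objective rises between these points. This rise offsets the descent in the first coordinate.

**Lemma 4.8.** *In each of the following cases there is an instance with*

$$
X\gtrsim\min\Big\{\sigma^2,\ L\Delta,\ \frac{\sigma\Delta}{\alpha\sqrt T}+\sigma\Phi(L\rho_*)\Big\}.
$$

- *(a) $\rho_*=\delta_x$, and only the weights are quantized.*
- *(b) $\rho_*=\rho_0$, and only the workers' updates are quantized, with $\delta_g=1/2$.*
- *(c) $\rho_*=\rho_0$, and nothing is quantized, provided that $\sqrt\epsilon\le L\rho_0$.*

*Proof.* Put $\rho=\min\{\rho_*,\sqrt{8\Delta/L}\}$ and $\gamma=L\rho/16$, so that $\gamma^2\le L\Delta/32$. Define $\mu>0$ by

$$
\mu^2=\min\left\{\frac{\sigma^2}4,\ \frac{L\Delta}8,\ \frac\sigma{12}\Big(\frac\Delta{\alpha\sqrt T}+\frac{\gamma^2}{\sqrt{\gamma^2+\epsilon}}\Big)\right\}.
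$$

We assume $\rho>0$. If $\rho=0$, the same proof works with $\psi\equiv0$ and no quantization.

*The objective.* Let $0=l_0<l_1<\cdots$ be a sequence with gaps at least $\rho$, to be chosen below. Put $\mathcal L=(-\infty,0]\cup\{l_1,l_2,\dots\}$ and

$$
\psi(b)=\frac L4\int_0^b\min\{\operatorname{dist}(s,\mathcal L),\rho/2\}\,ds.
$$

The derivative $\psi'$ is $L/4$-Lipschitz, takes values in $[0,2\gamma]$, and vanishes on $\mathcal L$.

On a subinterval of length $l\ge\rho$ of a gap, $\psi$ increases by at least $\frac L4(\rho l/2-\rho^2/4)\ge\gamma l$. Hence $\psi(l_k)\ge\gamma l_k$ for all $k$, and $\psi(b)\ge\gamma(b-\rho)$ for all $b$.

Define $\phi$ by $\phi(0)=0$ and $\phi'(s)=\min\{1,(2s/\Delta+3/2)_+\}$. Then $\inf\phi=-\Delta/2$, and $\phi'=1$ on $[-\Delta/4,\infty)$. Writing $a,b$ for the first two coordinates, set

$$
f(a,b,\dots)=\psi(b)-\gamma b+\phi\big(\mu a+\psi(b)\big).
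$$

We have $f(0)=0$ and $\inf f\ge-\gamma\rho-\Delta/2\ge-\Delta$. The gradient is bounded, and its Lipschitz constant is at most

$$
\frac L4+\frac L4+\frac2\Delta(\mu^2+4\gamma^2)\le L.
$$

Moreover, $0\le\partial_1f\le\mu\le\sigma/2$ everywhere, and $\partial_2f=-\gamma$ whenever $b\in\mathcal L$.

*The second coordinate.* Unquantized Adam, fed the constant derivative $-\gamma$, follows the trajectory

$$
b_t=\sum_{k=1}^{t-1}\frac{\alpha(1-\beta^k)\gamma}{\sqrt{T\big(\gamma^2(1-(1-1/T)^k)+\epsilon\big)}}.
$$

In each case we arrange that the first coordinate is never altered by quantization, and that

$$
\hat x_{t,2}\in\mathcal L\quad\text{and}\quad\hat x_{t,2}\ge b_t\qquad\text{for all }t\le T. \tag{13}
$$

The proof of (13) is by induction on $t$. If it holds before round $t$, then every second partial derivative returned so far equals $-\gamma$.

(a) Take $l_k=k\rho$, and let $Q_x$ round the second coordinate up to a multiple of $\rho$. Assumption 3 holds because $\rho\le\delta_x$. We have $x_{t,2}=b_t$, and (13) follows.

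(b) Take $l_k=k\rho$. For $u=(u_1,\dots,u_d)$, define

$$
Q_g(u)=\begin{cases}\big(u_1,\ \rho\lfloor u_2/\rho\rfloor,\ u_3-|u_1|/4,\ u_4,\dots,u_d\big),&\|u\|\ge4\rho,\\ u,&\|u\|<4\rho.\end{cases}
$$

In the first branch the error is at most $\rho+\|u\|/4\le\|u\|/2$. So Assumption 2 holds with $\delta_g=1/2$.

We claim that the first branch is always used. Every worker has $|m_{t,1}-\beta m_{t-1,1}|=\sigma/\kappa$. With $u_{0,1}=0$, (12) therefore gives

$$
\max\{|u_{t,1}|,|u_{t-1,1}|\}\ge\frac{\eta\sigma}{2\sqrt2\,\kappa}\ge16\rho.
$$

If the first branch was used in all earlier rounds, the input in round $t$ has first coordinate $u_{t,1}$ and third coordinate $|u_{t-1,1}|/4$. Its norm is then at least $4\rho$, which proves the claim.

Consequently, in the second coordinate all workers send the same multiples of $\rho$ and hold the same error $e_{t,2}\in[0,\rho)$. Thus $x_{t,2}=b_t+e_{t,2}$ is a multiple of $\rho$, and (13) follows.

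(c) Take $l_k=b_{k+1}$. Since $\sqrt{\gamma^2+\epsilon}\le2L\rho_0$, the gaps are at least

$$
\frac{\alpha\gamma}{\kappa\sqrt{T(\gamma^2+\epsilon)}}\ge\frac{23\gamma}L\ge\rho.
$$

Here $x_{t,2}=b_t$, and (13) follows.

*The first coordinate.* Let $T/2\le t\le T$. Then $\sum_{k=1}^{t-1}(1-\beta^k)\ge t-\kappa\ge T/4$. By (13),

$$
\psi(\hat x_{t,2})\ge\gamma b_t\ge\frac{\alpha\sqrt T}4\cdot\frac{\gamma^2}{\sqrt{\gamma^2+\epsilon}}.
$$

We also have $\hat x_{t,1}=-\sum_{k<t}a_k\bar g_{k,1}$ for deterministic $a_k\ge0$. By (12), $\sum_ka_k\le\sum_{k<t}\eta_k\le3\eta T$. Recall that $G_{k,1}\le\mu$. By Lemma 4.7, with probability bounded below by an absolute constant,

$$
\mu\hat x_{t,1}\ge-3\eta T\mu^2\ge-\frac\Delta4-\psi(\hat x_{t,2}).
$$

On this event $G_{t,1}=\mu$. Averaging over $t$ gives $X\gtrsim\mu^2$.

Finally, $\gamma^2/\sqrt{\gamma^2+\epsilon}\gtrsim\Phi(L\rho)$. This proves the lemma when $\rho=\rho_*$. Otherwise $L\rho=\sqrt{8L\Delta}$, and $\epsilon\le\sigma^2$ gives $\sigma\Phi(L\rho)\ge\min\{\sigma^2,L\Delta\}$. The lemma holds in this case too. ∎

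**Lemma 4.9.** *If $4/T\le L\eta\le1$, there is an instance without quantization for which*

$$
X\gtrsim\frac{\sigma L\alpha}{\kappa^2N\sqrt T}.
$$

*Proof.* Let $f$ depend only on the first coordinate $a$, with derivative $La$ clipped to $[-\sigma/2,\sigma/2]$. Then $x_1=0$ is a minimizer, and Assumption 1 holds. Put $k=\lfloor1/(L\eta)\rfloor$, so that $1\le k\le T/4$ and $\frac12\le kL\eta\le1$.

For $T/2\le t\le3T/4$, we have

$$
x_{t,1}-x_{t+k,1}=\sum_ja_{tj}\bar g_{j,1},\qquad a_{tj}=\sum_{l=\max\{t,j\}}^{t+k-1}\eta_l(1-\beta)\beta^{l-j}.
$$

By (12), every row sum and every column sum of $(a_{tj})$ is at most $2k\eta\le2/L$. Hence this matrix has spectral norm at most $2/L$. In addition, $a_{tj}\ge\eta/(\sqrt2\,\kappa)$ for $t\le j<t+k$.

Let $M_t=\sum_ja_{tj}(\bar g_{j,1}-G_{j,1})$ and $Z_t=\min\{L|M_t|,\sigma/2\}$. Lemma 4.7 gives $\mathbb EZ_t^2\gtrsim\sigma^2L\eta/(\kappa^2N)$.

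On the other hand, $|G_{t,1}|=\min\{L|x_{t,1}|,\sigma/2\}$. Subadditivity of $\min\{\cdot,\sigma/2\}$ yields

$$
Z_t\le|G_{t,1}|+|G_{t+k,1}|+L\sum_ja_{tj}|G_{j,1}|.
$$

Therefore $\sum_tZ_t^2\le16\sum_{j=1}^TG_{j,1}^2$. There are at least $T/8$ admissible values of $t$. Taking expectations proves the lemma, because $\sigma^2L\eta=\sigma L\alpha/\sqrt T$. ∎

**Proof of Theorem 3.3.** It is enough to give an instance for the largest of the four terms in the bracket.

Lemma 4.8(a) covers the first and fourth terms. Lemma 4.8(b) covers the third, because $\Phi(L\rho_0)\ge(46\kappa)^{-2}\Phi(L\alpha/\sqrt T)$.

Lemma 4.9 covers the second term when $4/T\le L\eta\le1$. If $L\eta<4/T$, then $\sigma\Delta/(\alpha\sqrt T)=\Delta/(\eta T)>L\Delta/4$. In that case Lemma 4.8(a) already gives $X\gtrsim\min\{\sigma^2,L\Delta\}$. If $L\eta>1$, then $L\alpha/\sqrt T>\sigma\ge\sqrt\epsilon$, and the third term is at least the second. ∎

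**Proof of Corollary 3.3.1.** The upper bound is Corollary 3.2.1. Since $P\le2$, the lower bound follows from Theorem 3.3 once we show that

$$
\frac1\alpha+\frac\alpha N+\min\Big\{\alpha,\frac{\alpha^2}{\sqrt{T\epsilon}}\Big\}\ge\frac1{\sqrt{N_{\rm eff}}}\qquad\text{for all }\alpha>0.
$$

If $\alpha\le\sqrt{N_{\rm eff}}$, the first term suffices. Suppose that $\alpha>\sqrt{N_{\rm eff}}\ge1$. If $N_{\rm eff}=N$, the second term suffices. Otherwise $\sqrt{T\epsilon}\le N_{\rm eff}^{3/2}$, and the third term suffices.

It remains to treat the case without quantization. If $\sqrt\epsilon\le L\rho_0$, then $\Phi(L\rho_0)=L\rho_0$, and Lemma 4.8(c) gives

$$
X\ge c\min\{1,(\alpha^{-1}+\alpha)/\sqrt T\}\ge c/\sqrt T.
$$

Otherwise $\alpha\le C\sqrt{T\epsilon}$. Lemma 4.8(a) with $\delta_x=0$ then gives $X\ge c/\sqrt{T(1+T\epsilon)}$. ∎

## 5 Conclusions

We determined the optimally tuned worst-case rate of Quantized Adam as a function of $T$, $N$, $\epsilon$ and $\delta_x$, up to logarithmic factors in $1/\epsilon$. The analysis needs only smoothness and bounded variance. The constant $\epsilon$ decides both how many workers are useful and whether the weight quantization error is linear or quadratic.

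The lower bounds concern this algorithm under the constant schedule. We do not claim that the dependence on $d$, $\beta$ or $\delta$ is optimal. Workers with different objectives, and randomized compressors that are contractive only in expectation, are outside our analysis.
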